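# Constrained Expected Improvement under Equality Constraints: Independence Beats the Exact Probability of Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained expected improvement (CEI) handles several constraints by multiplying their probabilities of feasibility, as if they were independent. We ask whether CEI would be faster with the exact joint probability, and show that it can be drastically slower. We consider $m$ noise-free equality constraints enforced to a tolerance $\lambda$, so that each is a pair of perfectly dependent inequalities, and Matérn kernels with $\nu>2$. First, on every regular problem in the reproducing kernel Hilbert space (RKHS), standard CEI reaches simple regret $\lambda$ within $\mathrm{polylog}(1/\lambda)$ evaluations, given a sufficiently fine initial design that does not depend on $\lambda$. Second, for $m\ge2$ and a non-stationary feasible starting point, CEI with the exact probability needs $\Omega(\lambda^{-(m-1)/(m\nu)})$ evaluations to bring the regret below a constant. This lower bound persists when the functions are drawn from the Gaussian process prior. For $m=1$ and half-integer $\nu$, we prove a lower bound of $\Omega(\lambda^{-1/\nu})$ on a convex quadratic test problem.

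## 1 Introduction

Bayesian optimization chooses evaluations of an expensive black-box function with the help of a Gaussian process (GP) surrogate. Its best-known sampling rule is expected improvement (EI) [Jones et al., 1998]. When the constraints are also black boxes, the usual extension is constrained expected improvement (CEI), which weights EI by a probability of feasibility [Schonlau et al., 1998; Gardner et al., 2014; Gelbart et al., 2014].

Many design problems require some outputs to meet a target. Such equalities $h(x)=0$ are enforced up to a tolerance $\lambda>0$, which gives the problem

$$
\underset{x\in C}{\text{minimize}}\ f(x),\qquad\text{subject to }\ h_j(x)\le\lambda,\ \ -h_j(x)\le\lambda,\quad j=1,\dots,m. \tag{1}
$$

Here $C=[-1,1]^d$ and $1\le m<d$. Each evaluation returns $f$ and $h=(h_1,\dots,h_m)$ without noise.

CEI can be applied to (1) in two ways. The *product rule* is standard CEI, which treats the $2m$ inequalities as independent. This is plainly incorrect, since it gives positive probability to $h_j>\lambda$ and $h_j<-\lambda$ occurring together. The *joint rule* uses the exact posterior probability that every $|h_j|\le\lambda$. It is no harder to compute, and it is the one-step Bayes-optimal rule.

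Earlier evidence on this choice is empirical. Picheny et al. [2016] use the split into two inequalities as a baseline, describe its effect as uncertain, and find it inferior to an augmented Lagrangian method. Zhang et al. [2024] find that modeling dependence between constraints seldom helps, but suggest that it may help when the feasible set is very small. We know of no theoretical comparison of the two rules.

The available rates for EI-type rules are mainly polynomial. Bull [2011] proved a rate for unconstrained EI and identified the minimax rate $t^{-\nu/d}$ on Matérn RKHS balls. Vazquez and Petit [2026] showed that EI attains it. Exponential rates at a nondegenerate optimum are known for a GP branch-and-bound method [de Freitas et al., 2012]. The closest work is Wang et al. [2025], who state polynomial rates for CEI and discuss both tolerances and multiple independent constraints. Their central observation is that the feasibility weight at the optimum is bounded below by a constant. For (1), this holds uniformly in $\lambda$ for the product rule, but not for the joint rule. We therefore ask whether independence only simplifies the analysis, or whether it makes the algorithm faster.

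We show that it makes the algorithm faster. Our contributions are the following.

- On every regular problem with a sufficiently fine initial design, the product rule reaches regret $\lambda$ in $O(\log^\kappa(1/\lambda))$ evaluations, where $\kappa$ depends only on $d$ and $\nu$. If the Lagrange multipliers are nonzero, the regret then decreases at a stretched exponential rate (Theorem 3.3).
- For $m\ge2$, the joint rule keeps constant regret for $\Omega(\lambda^{-(m-1)/(m\nu)})$ evaluations from a non-stationary start, however fine the fixed initial design is. This holds under both frequentist and Bayesian assumptions (Theorems 3.6 and 3.8).
- For $m=1$ and half-integer $\nu$, the joint rule can need $\Omega(\lambda^{-1/\nu})$ evaluations to minimize a convex quadratic on a line in the plane (Theorem 4.1).

Section 2 defines the models and the two rules. Section 3 gives the general bounds, Section 4 treats the test problem, and Section 5 concludes. Complete proofs are in the appendix.

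## 2 Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm on $\mathbb R^m$. A point is *feasible* if $\|h(x)\|\le\lambda$.

### 2.1 Gaussian process models for $f$ and $h$

The functions $f,h_1,\dots,h_m$ have independent zero-mean GP priors. They share an isotropic Matérn kernel $k$ with smoothness $\nu>2$, fixed length scale $l$, and $k(x,x)=1$. Its RKHS $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm.

Given samples $x_1,\dots,x_t$, let $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$. A function $g$ with observations $\mathbf g_{1:t}$ has posterior mean and variance

$$
\mu_t^g(x)=\mathbf k_t(x)^T\mathbf K_t^{-1}\mathbf g_{1:t},\qquad \sigma_t^2(x)=1-\mathbf k_t(x)^T\mathbf K_t^{-1}\mathbf k_t(x).
$$

The vector of constraint means is $\mu^h_t$. The first $T_0$ samples form the initial design, whose *fill distance* is $\max_{x\in C}\min_{i\le T_0}|x-x_i|$.

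### 2.2 Constrained expected improvement

Let $f_t^+$ be the best feasible observation. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\tau(z)=z\Phi(z)+\phi(z)$. Then

$$
EI_t(x)=\sigma_t(x)\,\tau\!\left(\frac{f_t^+-\mu_t^f(x)}{\sigma_t(x)}\right).
$$

For one equality with posterior mean $w$ and standard deviation $s$, the product weight and the joint weight are, respectively,

$$
\Psi(w,s)=\Phi\Big(\frac{\lambda-w}{s}\Big)\Phi\Big(\frac{\lambda+w}{s}\Big),\qquad
\Pi(w,s)=\int_{-\lambda}^{\lambda}\frac1s\,\phi\Big(\frac{z-w}{s}\Big)dz .
$$

At $s=0$ both weights are $\mathbf 1\{|w|\le\lambda\}$, and EI is $(f_t^+-\mu_t^f)_+$.

**Algorithm 1** (product rule: $W=\Psi$; joint rule: $W=\Pi$).

1. Evaluate $f$ and $h$ on the initial design.
2. For $t=T_0,T_0+1,\dots$, choose
$$x_{t+1}\in\underset{x\in C}{\operatorname{argmax}}\ EI_t(x)\prod_{j=1}^mW\big(\mu_t^{h_j}(x),\sigma_t(x)\big),$$
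evaluate $f$ and $h$ there, and update the models.

Both acquisition functions are continuous, zero at the samples, and positive elsewhere. Hence a maximizer exists and is a new point. Ties may be broken arbitrarily. We write $A_t$ for the maximum acquisition value and $s_t=\sigma_t(x_{t+1})$.

The product rule is exactly CEI with multiple constraints and a tolerance, as in Wang et al. [2025, Remarks 3.13 and 3.16], applied to (1).

## 3 Convergence rates of the two rules

Let $f_\lambda^*$ be the optimal value of (1). The simple regret is $r_t=f_t^+-f^*_\lambda$. Let $M=\{x\in C:h(x)=0\}$.

### 3.1 Upper bound for the product rule under frequentist assumptions

**Assumption 3.1.** The functions $f,h_1,\dots,h_m$ lie in $\mathcal H$, with norms at most $B$.

**Assumption 3.2** (regularity).

(i) At each $x\in M$, the gradients $\nabla h_j(x)$ and the normals of the facets of $C$ containing $x$ are linearly independent.

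(ii) The restriction $f|_M$ has a unique minimizer $x^*$. It lies in the interior of $C$, and the Hessian of $f|_M$ at $x^*$ is positive definite.

These are the usual constraint qualification and second-order sufficient condition of nonlinear programming.

**Technical challenges under frequentist assumptions.** Analyses of EI rely on the fact that a promising sample with small variance improves the incumbent. Here a sample may have $\lambda\ll s_t\ll r_t$. It is then too certain to count as exploration, but too uncertain to be reliably feasible. Global variance bounds allow polynomially many such samples in $1/\lambda$. We must show that the algorithm cannot wander along $M$ while narrowly missing the feasible set.

**Theorem 3.3.** *There is $\kappa=\kappa(d,\nu)$ with the following property. Under Assumptions 3.1 and 3.2, there are $\rho_0,\lambda_0,K>0$ such that, for every $\lambda\le\lambda_0$ and every initial design that has fill distance at most $\rho_0$ and contains a feasible point, the product rule satisfies*

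$$
r_{T_0+n}\le\lambda\qquad\text{for all }n\ge K\log^\kappa(1/\lambda).
$$

*If all Lagrange multipliers at $x^*$ are nonzero, then for the same $n$,*

$$
r_{T_0+n}\le\exp\big(-(n/K)^{1/\kappa}\big).
$$

**Sketch of proof for Theorem 3.3.** The product weight is nearly constant on the predicted manifold $\{\mu_t^h=0\}$. Each sample therefore nearly solves (1) with $f$ and $h$ replaced by their posterior means. Since these means interpolate earlier samples, two such near-solutions whose values differ by $R$ are within $O(\sqrt R)$ of each other. Because $\nu>2$, boundedly many samples resolve such a small set to accuracy $R^q$, with $q>1$. Iterating this shows that, at each accuracy, the sampled objective values lie in polylogarithmically many intervals.

Next, after a low-variance infeasible sample, a small correction toward the feasible set has a strictly larger acquisition value. Thus $A_t$ increases during a run of such samples, and it has only polylogarithmically many intervals to pass through. Finally, each low-variance feasible sample reduces the regret by a constant factor.

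**Remark 3.4** (relation to earlier rates). The proof of Theorem 3.3 of Wang et al. [2025] uses $f(x_t)\ge f_t^+$ for every $t$. This can fail when $x_t$ is infeasible, which is the main case here. We therefore use only their lower bound on the acquisition value at the optimum, which is unaffected. Our rate is consistent with the minimax lower bound of Bull [2011], because it concerns regular problems and has problem-dependent constants.

**Remark 3.5** (infeasible initial design). If no initial sample is feasible, set $f_t^+=B+1$ until a feasible sample is found. The proof changes only in its constants.

### 3.2 Lower bound for the joint rule under frequentist assumptions

For small $\lambda$ and $z=w/s$, the two weights behave as

$$
\Psi(w,s)\approx\Phi(z)\Phi(-z),\qquad \Pi(w,s)\approx\frac{2\lambda}{s}\,\phi(z).
$$

Both favor the predicted manifold. The joint weight also penalizes uncertainty, by a factor $1/s$ for each equality.

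We say that an initial design *starts at* $x^\circ$ if $x^\circ$ is the unique best initial sample on $M$ and lies in the interior of $C$.

**Theorem 3.6.** *Let $m\ge2$ and let Assumption 3.1 hold. Fix an initial design that starts at $x^\circ$, and suppose $\nabla f(x^\circ),\nabla h_1(x^\circ),\dots,\nabla h_m(x^\circ)$ are linearly independent. There is $c>0$ such that, for all sufficiently small $\lambda$, the joint rule satisfies*

$$
r_{T_0+n}\ge c\qquad\text{for all }n\le c\,\lambda^{-\frac{m-1}{m\nu}} . \tag{2}
$$

**Sketch of proof for Theorem 3.6.** A step of length $O(\lambda)$ from the incumbent has acquisition value of order $\lambda$. A point with standard deviation $s$ has value $O((\lambda/s)^m)$. Hence every selected point has $s_t=O(\lambda^{1-1/m})$, which forces it to be very close to an earlier sample. The algorithm can only creep along $M$.

Theorems 3.3 and 3.6 together give the separation.

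**Corollary 3.7.** *Let $m\ge2$ and let Assumptions 3.1 and 3.2 hold. Fix any initial design that has fill distance at most $\rho_0$ and starts at a non-stationary point of $f|_M$. As $\lambda\to0$, the product rule reaches regret $\lambda$ in $O(\log^\kappa(1/\lambda))$ evaluations. The regret of the joint rule stays above a positive constant for $\Omega(\lambda^{-(m-1)/(m\nu)})$ evaluations.*

### 3.3 Lower bound for the joint rule under Bayesian assumptions

The RKHS has probability zero under the prior, so one might attribute (2) to model mismatch. The next theorem rules this out.

**Theorem 3.8.** *Let $m\ge2$. Fix initial samples and observed values such that the design starts at some $x^\circ$. Draw $f,h_1,\dots,h_m$ from their GP priors conditioned on these values, and break ties measurably. For each $\delta\in(0,1)$ there is $c>0$ such that, for each sufficiently small $\lambda$, the joint rule satisfies (2) with probability at least $1-\delta$.*

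**Sketch of proof for Theorem 3.8.** We average the acquisition function over a ball of radius $O(\lambda)$ around the incumbent. This gives $A_t\ge c\lambda$ as long as the posterior gives non-negligible probability to a feasible descent direction. A stopping-time argument ensures this for all $t$ at once.

## 4 A test problem with one equality constraint

For $m=1$, the gain from a longer step and the loss in $\Pi$ cancel to first order, so the argument of Theorem 3.6 gives nothing. We instead analyze the test problem

$$
C=[-1,1]^2,\qquad f(u,v)=(u-\tfrac12)^2+v^2,\qquad h(u,v)=v. \tag{3}
$$

After multiplication by a smooth cutoff equal to one on $C$, these functions satisfy Assumptions 3.1 and 3.2.

**Theorem 4.1.** *Let $\nu=p-\frac12$ for an integer $p\ge3$. Let $Y\subset C$ be a finite set that avoids the axis $\{v=0\}$, is symmetric about it, and has sufficiently small fill distance. For any sufficiently small fixed $\delta>0$, take the initial design $Y\cup\{(i\delta,0):1\le i\le p\}$. There is $c>0$ such that, for all sufficiently small $\lambda$, the joint rule on (3) satisfies*

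$$
r_{T_0+n}\ge\tfrac15\qquad\text{for all }n\le c\,\lambda^{-1/\nu}.
$$

The initial regret is below $1/4$, so the joint rule makes little progress during this time. From the same design, the product rule reaches regret $\lambda$ in polylogarithmically many evaluations by Theorem 3.3. For the common choice $\nu=5/2$, the lower bound is $\Omega(\lambda^{-2/5})$.

**Sketch of proof for Theorem 4.1.** All new samples fall on the axis. A total positivity argument shows that the posterior standard deviation grows faster than linearly ahead of the incumbent. Halving a long step therefore more than doubles its probability of feasibility. The step lengths shrink geometrically until they are $O(\lambda^{1/\nu})$.

## 5 Conclusions

For equality constraints with a small tolerance, replacing the independence approximation in CEI by the exact probability raises the evaluation cost from polylogarithmic to at least polynomial in $1/\lambda$. The exact probability rewards small, safe steps, while the product keeps giving weight to uncertain points on the predicted manifold.

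Our results are asymptotic in $\lambda$, and they assume fixed hyperparameters and exact maximization of the acquisition function. We have not optimized $\kappa$ or proved the upper bound under the GP prior. We also leave open whether the fine initial design is necessary, and whether the exponent $1/\nu$ holds for general problems.

## References

- J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems.* Springer, 2000.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR* 12:2879–2904, 2011.
- N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.
- R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation* 37, 2013.
- J. Gardner, M. Kusner, Z. Xu, K. Weinberger and J. Cunningham. Bayesian optimization with inequality constraints. *ICML*, 2014.
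- M. Gelbart, J. Snoek and R. Adams. Bayesian optimization with unknown constraints. *UAI*, 2014.
- J. Hartikainen and S. Särkkä. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. *IEEE MLSP*, 2010.
- D. Jones, M. Schonlau and W. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optimization* 13, 1998.
- S. Karlin. *Total Positivity.* Stanford University Press, 1968.
- Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2026.
- V. Picheny, R. Gramacy, S. Wild and S. Le Digabel. Bayesian optimization under mixed constraints with a slack-variable augmented Lagrangian. arXiv:1605.09466, 2016.
- M. Schonlau, W. Welch and D. Jones. Global versus local search in constrained optimization of computer models. *IMS Lecture Notes* 34, 1998.
- E. Vazquez and S. Petit. 2026. Theorem 6.3, as reported in Liu [2026].
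- H. Wang, J. Wang, N.-Y. Chiang, Z. Dai, S. H. Ng and C. G. Petra. Convergence rates of constrained expected improvement. arXiv:2505.11323, 2025.
- S. Zhang, R. M. Lee, B. Shafei, D. Walz and R. Misener. Dependence in constrained Bayesian optimization. *Optimization Letters*, 2024.

## A Background information and preliminary results

The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $t$, $\lambda$ or the target accuracy.

### A.1 Posterior estimates

Let $\psi(x)=k(\cdot,x)$, and let $\psi_t(x)$ be its component orthogonal to $\psi(x_1),\dots,\psi(x_t)$. Then $g(x)-\mu_t^g(x)=\langle g,\psi_t(x)\rangle$ for $g\in\mathcal H$, and

$$
\sigma_t(x)=\|\psi_t(x)\|_{\mathcal H}=\max\{g(x):\|g\|_{\mathcal H}\le1,\ g(x_1)=\dots=g(x_t)=0\}. \tag{4}
$$

Under Assumption 3.1, this gives $|g-\mu_t^g|\le B\sigma_t$ for $g\in\{f,h_1,\dots,h_m\}$. We use this bound without further comment.

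With $\Delta=f_t^+-\mu_t^f(x)$ and $s=\sigma_t(x)$, the definition of EI gives

$$
\Delta\le EI_t(x)\le\Delta_++s\le2B+1,\qquad EI_t(x)\le\phi(\Delta/s)\ \text{ if }\Delta<0. \tag{5}
$$

We also use Lemma 8 of Bull [2011], which states that

$$
EI_t(x)\ge\frac{\tau(-B)}{\tau(B)}\,\big(f_t^+-f(x)\big)_+ . \tag{6}
$$

Put $\gamma=\min\{1,(\nu-2)/2\}$. The spectral measure of $k$ has finite moments of all orders below $2\nu$. Hence $\psi$ is twice differentiable, with bounded and $\gamma$-Hölder second derivatives. In particular, the unit ball of $\mathcal H$ is relatively compact in $C^2(C)$.

**Lemma A.1.** *(i) If $x\in C$ is at distance $\rho$ from $\{x_1,\dots,x_t\}$, then $c\rho^\nu\le\sigma_t(x)\le K\rho$.*

*(ii) For every $\eta>0$ there is $\rho_0>0$ such that, if the initial fill distance is at most $\rho_0$, then $\psi_t$ and its first two derivatives have norm at most $\eta$ on $C$ for all $t\ge T_0$. Consequently $\sigma_t$ is $\eta$-Lipschitz, and $\|g-\mu_t^g\|_{C^2(C)}\le\eta\|g\|_{\mathcal H}$.*

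*Proof.* (i) The upper bound holds because $\psi$ is Lipschitz. For the lower bound, apply (4) to a smooth bump of height one and radius $\rho$ centered at $x$. Its Sobolev norm is at most $K\rho^{-\nu}$.

(ii) Otherwise there are unit-norm functions, with $C^2(C)$ norms above $\eta$, that vanish on designs whose fill distances tend to zero. A subsequence converges in $C^2(C)$. Its limit vanishes identically, which is a contradiction. ∎

The next lemma uses a determinant argument familiar from greedy approximation [DeVore et al., 2013]. Liu [2026] also counts nearby queries through local polynomial approximation. We write $\sigma(y\mid S)$ for the posterior standard deviation given samples at $S$.

**Lemma A.2.** *There are $q>1$ and $N\in\mathbb N$, depending only on $d$ and $\nu$, with the following property. For each $K_0\ge1$ there is $\bar R\in(0,1)$ such that, if $R\le\bar R$ and $\{y_1,\dots,y_N\}\subset C$ has diameter at most $K_0\sqrt R$, then*

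$$
\min_i\sigma(y_i\mid y_1,\dots,y_{i-1})<R^q/K_0 .
$$

*Proof.* Let $D=\binom{d+2}2$ and $\rho=K_0\sqrt R$. Choose $N$ and $q$ with $2<2q<(2+\gamma)(1-D/N)$. By Taylor expansion at $y_1$, every $\psi(y_i)$ is within $K\rho^{2+\gamma}$ of a common subspace of dimension at most $D$.

The operator with columns $\psi(y_i)$ therefore has all singular values at most $\sqrt N$, and all but $D$ of them at most $\sqrt NK\rho^{2+\gamma}$. By Gram–Schmidt, their product equals $\prod_i\sigma(y_i\mid y_1,\dots,y_{i-1})$. The smallest factor is thus $O(\rho^{(2+\gamma)(1-D/N)})=o(R^q)$. ∎

### A.2 Stability of regular problems

The following facts are standard in perturbation analysis [Bonnans and Shapiro, 2000]. We include a proof because we need uniformity in $\lambda$.

**Lemma A.3.** *Under Assumption 3.2 there are $\eta_0,\lambda_0,K>0$ such that the following holds whenever the components of $(\tilde f,\tilde h)$ are within $\eta_0$ of those of $(f,h)$ in $C^2(C)$.*

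*(a) For $x\in C$ and $\|w\|\le\lambda_0$, there is $y\in C$ with $\tilde h(y)=w$ and $|y-x|\le K\|\tilde h(x)-w\|$.*

*(b) Let $0\le\lambda\le\lambda_0$ and $\hat f=\min\{\tilde f:\|\tilde h\|\le\lambda\}$. For $R>0$, the set*

$$
S(R)=\{x\in C:\tilde f(x)\le\hat f+R,\ \|\tilde h(x)\|\le\lambda+R\}
$$

*has diameter at most $K\sqrt{R+\lambda}$. If all multipliers at $x^*$ are nonzero, its diameter is at most $K\sqrt R$.*

*Proof.* (a) Let $\bar x\in M$. There are $m$ coordinates, none at a bound at $\bar x$, whose block $J$ of $Dh(\bar x)$ is invertible. Freeze the other coordinates. For small $\eta_0$, the map $y\mapsto y-J^{-1}(\tilde h(y)-w)$ has Lipschitz constant at most $1/2$ near $\bar x$. Iterating it from $x$ proves the claim when $x$ is near $\bar x$ and $\|\tilde h(x)-w\|$ is small.

Finitely many such neighborhoods cover $M$, and they contain every point where $\|h\|$ is small. So there is $\delta_0>0$ such that the claim holds whenever $\|\tilde h(x)-w\|\le\delta_0$, provided $\eta_0+\lambda_0\le\delta_0$. Taking $x=x^*$ shows that $\tilde h=w$ always has a solution. The remaining case follows because $C$ is bounded.

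(b) We may assume that $R$ is small. By (a), each point of $S(R)$ is within $KR$ of $\{\|\tilde h\|\le\lambda\}$, and within $K(R+\lambda)$ of $\{\tilde h=0\}$. Since $\tilde f$ is Lipschitz, it suffices to show that

$$
S'=\{\tilde f\le\hat f+R,\ \|\tilde h\|\le\lambda\}
$$

has diameter at most $K\sqrt R$ in two cases: when $\lambda=0$, and when the multipliers are nonzero.

By (a), $\hat f\le f(x^*)+K\eta_0$. By compactness and uniqueness of $x^*$, the set $S'$ lies in any prescribed neighborhood of $x^*$ once $\eta_0,\lambda_0,R$ are small. There we use coordinates $(u,w)$, where $w=\tilde h(x)$ and $u$ consists of the $d-m$ frozen coordinates. By the inverse function theorem, $F(u,w)=\tilde f(x)$ is defined on a fixed product of a closed ball and a cube.

The first two derivatives of $F$ depend continuously on those of $(\tilde f,\tilde h)$. After shrinking the neighborhood and $\eta_0$, we therefore have $\nabla_u^2F\succeq 2cI$. If the multipliers are nonzero, each $\partial_{w_j}F$ also has constant sign and modulus at least $c$.

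Let $\hat w$ be the vertex of $[-\lambda,\lambda]^m$ opposite to these signs, or $\hat w=0$ if $\lambda=0$. Let $\hat u$ minimize $F(\cdot,\hat w)$ on the ball. For $\|w\|\le\lambda$,

$$
F(u,w)\ge F(\hat u,\hat w)+c|u-\hat u|^2+c\|w-\hat w\| .
$$

Since $F(\hat u,\hat w)\ge\hat f$, the diameter bound follows. ∎

## B Proofs for the upper bound under frequentist assumptions

Fix $\eta\le\min\{1,\eta_0/B\}$, to be reduced once in Lemma B.4, and take $\rho_0$ from Lemma A.1(ii). Then Lemma A.3 applies to $(\mu_t^f,\mu_t^h)$ for every $t\ge T_0$. We may assume $\lambda_0\le1/e$.

Let $0<\epsilon\le\lambda$, where either $\epsilon=\lambda$ or all multipliers are nonzero. Put

$$
L=\log(1/\epsilon),\qquad c_B=\Phi(-B)^{2m}\frac{\tau(-B)}{\tau(B)},\qquad a=c_B\epsilon\le\lambda .
$$

In this section, a *step* is an index $t\ge T_0$ with $r_t>\epsilon$. We show that there are at most $KL^\kappa$ steps. Since $r_t$ is nonincreasing, this implies both claims of Theorem 3.3.

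As in Wang et al. [2025], each of the $2m$ feasibility factors is at least $\Phi(-B)$ at a solution of (1). Together with (6), this shows that every step has

$$
A_t\ge c_Br_t\ge a. \tag{7}
$$

Define $\hat f_t=\min\{\mu_t^f:\|\mu_t^h\|\le\lambda\}$ and $F_t=f(x_{t+1})$. Lemma A.3(a) gives

$$
\hat f_t\le\mu_t^f(x)+K\big(\|\mu_t^h(x)\|-\lambda\big)_+\qquad(x\in C). \tag{8}
$$

Let $S_t(R)$ be the set in Lemma A.3(b) for $(\mu_t^f,\mu^h_t)$. In both cases allowed for $\epsilon$, it has diameter at most $K\sqrt R$ whenever $R\ge a$. Call step $t$ *$R$-accurate* if $x_{t+1}\in S_t(R)$ and $s_t\le R$.

**Lemma B.1.** *Let $R\ge a$ and $\kappa_0=\log(2N)/\log q$.*

*(i) Any two $R$-accurate steps satisfy $|x_{t+1}-x_{t'+1}|^2\le K(|F_t-F_{t'}|+R)$.*

*(ii) The values $F_t$ of all $R$-accurate steps can be covered by $KL^{\kappa_0}$ intervals of length $R$.*

*Proof.* An $R$-accurate step satisfies

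$$
F_t\le\hat f_t+(B+1)R,\qquad\|h(x_{t+1})\|\le\lambda+(B+1)R. \tag{9}
$$

(i) Let $t<t'$. At time $t'$, the posterior means interpolate $f$ and $h$ at $x_{t+1}$. By (9), both points lie in $S_{t'}\big((B+1)R+|F_t-F_{t'}|\big)$, and the claim follows.

(ii) Let $t,t'$ be $R$-accurate, in either order, and suppose $\sigma_t(x_{t'+1})\le R$. Then

$$
\mu_t^f(x_{t'+1})\le F_{t'}+BR,\qquad \|\mu_t^h(x_{t'+1})\|\le\lambda+(2B+1)R.
$$

By (8) and (9), $F_t\le F_{t'}+K_1R$ for a constant $K_1\ge1$. Hence

$$
F_{t'}<F_t-K_1R\quad\Longrightarrow\quad\sigma_t(x_{t'+1})>R,\ \text{ and in particular }t'>t. \tag{10}
$$

Let $R'=(K_1R)^{1/q}$ and assume $R'\le\bar R$, with $\bar R$ from Lemma A.2 for a sufficiently large $K_0$. Suppose that $R$-accurate steps $t_1,\dots,t_{2N}$ have values in one interval of length $R'$, each more than $K_1R$ below the previous value. By (10), $t_1<\dots<t_{2N}$.

Put $y_i=x_{t_{2i}+1}$. The points $y_1,\dots,y_{i-1}$ have been sampled by time $t_{2i-1}$, so (10) gives

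$$
\sigma(y_i\mid y_1,\dots,y_{i-1})\ge\sigma_{t_{2i-1}}(y_i)>R=(R')^q/K_1 .
$$

By (i), the points $y_i$ have diameter at most $K\sqrt{R'}$. This contradicts Lemma A.2. Covering greedily from the top, we conclude that the $R$-accurate values in any interval of length $R'$ are covered by $2N$ intervals of length $(R')^q$.

Now iterate. If $K_1R>\bar R^q$, claim (ii) is trivial because $|F_t|\le B$. Otherwise put $R_j=(K_1R)^{q^{-j}}$, and let $J$ be the largest index with $R_J\le\bar R$. Then $R_J>\bar R^q$ and $q^J\le KL$.

An $R$-accurate step is also $(R_j/K_1)$-accurate. So, for $j<J$, each interval of length $R_{j+1}$ can be replaced by $2N$ intervals of length $R_j$. Start from a cover of $[-B,B]$ by $K$ intervals of length $R_J$. We end with $K(2N)^J\le KL^{\kappa_0}$ intervals of length $K_1R$, and subdividing them proves (ii). ∎

For each step, define

$$
E_t=EI_t(x_{t+1}),\qquad P_t=A_t/E_t,\qquad b_t=E_t\min\{1,\lambda/s_t\},
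$$

together with $\Delta_t=f_t^+-\mu_t^f(x_{t+1})$ and $w_t=\mu_t^h(x_{t+1})$. We use three bounds on the weights, the second of which follows from log-concavity of $\Phi$:

$$
P_t\le\Phi\Big(\frac{\lambda-\|w_t\|}{s_t}\Big),\qquad P_t\le\Phi\Big(\frac\lambda{s_t}\Big)^{2m},\qquad\Psi(w,s)\ge\tfrac14\ \text{ if }|w|\le\lambda. \tag{11}
$$

**Lemma B.2.** *Every step satisfies $\|w_t\|\le\lambda+K\sqrt L\,s_t$ and*

$$
E_t-K\sqrt L\,s_t\ \le\ f_t^+-\hat f_t\ \le\ 4^mA_t\ \le\ E_t+Kb_t. \tag{12}
$$

*Moreover, it is $K(\sqrt L\,s_t+b_t)$-accurate.*

*Proof.* By (5) and (7), $P_t\ge a/(2B+1)$ and $E_t\ge a$. The first bound in (11) and the Gaussian tail bound give the estimate for $\|w_t\|$. Similarly, (5) gives $\Delta_t\ge-K\sqrt L\,s_t$, and hence $E_t\le\Delta_t+K\sqrt L\,s_t$.

Applying (8) at $x_{t+1}$ now gives the first inequality in (12). For the second, evaluate the acquisition function at a point attaining $\hat f_t$ and use (5) and (11). The third follows from (11) and $(2\Phi(z))^{2m}\le1+K\min\{1,z\}$ for $z\ge0$. Finally,

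$$
\mu_t^f(x_{t+1})-\hat f_t=(f_t^+-\hat f_t)-\Delta_t\le K(\sqrt L\,s_t+b_t). \qquad∎
$$

Let $\Lambda\ge2(B+1)$ be a constant, fixed in Lemma B.4. Call a step *uncertain* if $b_t\le\Lambda\sqrt L\,s_t$, and *certain* otherwise.

**Lemma B.3.** *There are at most $KL^{\kappa_1}$ uncertain steps, where $\kappa_1=\max\{\kappa_0+1,\ dq/(2q-2)\}$.*

*Proof.* An uncertain step has $s_t\ge a/(\Lambda\sqrt L)$, because either $s_t\ge\lambda\ge a$ or $b_t=E_t\ge a$. So $s_t$ lies in one of $KL$ dyadic ranges $(s/2,s]$. By Lemma B.2, the uncertain steps in such a range are $R$-accurate with $R=K\sqrt L\,s\ge a$. By Lemma B.1, their samples form $KL^{\kappa_0}$ groups, each of diameter at most $K\sqrt R$.

If $s\le cL^{-q/(2q-2)}$ with $c$ small, then $R\le\bar R$ and $R^q\le s/2$. Lemma A.2 then shows that each group has fewer than $N$ members. These ranges contribute at most $KL^{\kappa_0+1}$ steps.

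In the remaining ranges, Lemma A.1(i) shows that the samples are $cL^{-q/(2q-2)}$-separated. There are at most $KL^{dq/(2q-2)}$ of them. ∎

A certain step has $\sqrt L\,s_t<b_t/\Lambda\le E_t/\Lambda$. By (5), it has $\Delta_t>0$, and therefore

$$
|E_t-(f_t^+-F_t)|\le(B+1)s_t\le E_t/2. \tag{13}
$$

**Lemma B.4.** *For sufficiently small $\eta$ and sufficiently large $\Lambda$, every certain step with an infeasible sample satisfies $A_{t+1}\ge A_t+cb_t$.*

*Proof.* The constants in this proof do not depend on $\eta$ or $\Lambda$. For large $\Lambda$, (12) gives $P_t\ge4^{-m}/2$. By (11), $\|w_t\|\le\lambda+Ks_t$, and so $\|h(x_{t+1})\|\le\lambda+Ks_t$.

Let $z=\min\{1,\lambda/s_t\}$, so that $b_t=zE_t$. Project $h(x_{t+1})$ onto the cube $\{\|w\|\le\lambda-zs_t\}$. This moves it by at most $Ks_t$. Since $\mu_{t+1}^h(x_{t+1})=h(x_{t+1})$, Lemma A.3(a) gives a point $y$ with

$$
\|\mu_{t+1}^h(y)\|\le\lambda-zs_t,\qquad|y-x_{t+1}|\le K_2s_t,\qquad\sigma_{t+1}(y)\le K_2\eta s_t .
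$$

The incumbent is unchanged, so (5) and (13) give $EI_{t+1}(y)\ge E_t-Ks_t$. The feasibility weight $P'$ at $y$ is at least $\Phi(z/(K_2\eta))^{2m}$. Choose $\eta$ so small that

$$
K_2\eta\le\tfrac12,\qquad \Phi\big(1/(K_2\eta)\big)^{2m}\ge\tfrac12\big(1+\Phi(B)\big).
$$

If $s_t\ge\lambda$, then (11) gives $P'-P_t\ge\Phi(2z)^{2m}-\Phi(z)^{2m}\ge cz$.

If $s_t<\lambda$, then $z=1$. Infeasibility gives $\|w_t\|>\lambda-Bs_t$, so $P_t\le\Phi(B)$. Again $P'-P_t\ge cz$.

In both cases,

$$
A_{t+1}\ge P'E_t-Ks_t\ge A_t+cb_t-Ks_t .
$$

Since $s_t<b_t/\Lambda$, taking $\Lambda$ large completes the proof. ∎

*Proof of Theorem 3.3.* By (7) and (13), a certain step with a feasible sample has

$$
r_{t+1}\le r_t-E_t/2\le(1-c_B/2)r_t.
$$

Since $r_{T_0}\le2B$, there are at most $KL$ such steps. Together with Lemma B.3, this shows that the certain steps with infeasible samples form at most $KL^{\kappa_1}$ runs of consecutive indices.

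Within one run, $f_t^+$ is constant and $A_t$ is increasing. Also $a\le b_t\le2B+1$, because either $b_t=E_t$ or $b_t>s_t\ge\lambda$. Thus $b_t$ lies in one of $KL$ dyadic ranges $(b/2,b]$.

Consider the steps of the run in one such range. They are $Kb$-accurate by Lemma B.2. By (12) and (13),

$$
|4^mA_t-(f_t^+-F_t)|\le Kb .
$$

Lemma B.1(ii) therefore covers their values $A_t$ by $KL^{\kappa_0}$ intervals of length $Kb$. By Lemma B.4, these values are $cb$-separated. So the range contains at most $KL^{\kappa_0}$ steps, and the run has length at most $KL^{\kappa_0+1}$.

The total number of steps is at most $KL^\kappa$, with $\kappa=\kappa_0+\kappa_1+1$. ∎

## C Proofs for the lower bounds with several equalities

*Proof of Theorem 3.6.* The map $(f,h)$ is a submersion near $x^\circ$. In particular, $\min_Mf<f(x^\circ)$. By the inverse function theorem and continuity, there are $\rho,K_1,c_1>0$ such that the ball of radius $2\rho$ about $x^\circ$ lies in $C$ and the following hold for all small $\lambda$.

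1. For each feasible $x$ with $|x-x^\circ|\le\rho$, there is $y$ with $|y-x|\le K_1\lambda$, $h(y)=0$ and $f(y)=f(x)-2\lambda$.
2. Each feasible point within $\rho$ of an initial sample other than $x^\circ$ has $f>f(x^\circ)$.
3. If $|x-x^\circ|\le\rho$, then $f(x)\ge\min_Mf+c_1$.

Property 2 holds because each other initial sample has either $h\neq0$ or $f>f(x^\circ)$.

Suppose all samples up to time $t$ are within $\rho$ of the initial design. By property 2, the incumbent $x_t^+$ is within $\rho$ of $x^\circ$. By property 3, $r_t\ge c_1$.

Take $y$ from property 1 with $x=x_t^+$. Then $0<\sigma_t(y)\le K\lambda$ and $\|\mu_t^h(y)\|\le B\sigma_t(y)$. Each joint weight at $y$ is therefore at least $(2/K)\phi(B+1/K)$, and (6) gives $A_t\ge c\lambda$. Since $\Pi(w,s)\le\lambda/s$ and EI is bounded,

$$
c\lambda\le A_t\le K(\lambda/s_t)^m. \tag{14}
$$

Thus $s_t\le K\lambda^{1-1/m}$. By Lemma A.1(i), $x_{t+1}$ is within $K\lambda^{(m-1)/(m\nu)}$ of an earlier sample. By induction, all samples up to time $T_0+n$ stay within $\rho$ of the initial design as long as $nK\lambda^{(m-1)/(m\nu)}\le\rho$. This proves (2). ∎

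*Proof of Theorem 3.8.* The sample paths are almost surely $C^1$. Derivative evaluations at $x^\circ$ and point evaluations are linearly independent functionals on $\mathcal H$. The $m+1$ gradients at $x^\circ$ are thus independent nondegenerate Gaussian vectors. Since $m+1\le d$, they are almost surely linearly independent.

Properties 1–3 therefore hold almost surely, with random constants and a random threshold for $\lambda$. They persist when $K_1$ is increased and when $\rho$, $c_1$ and the threshold are decreased. So there is an event $G$, not depending on $\lambda$, with $\mathbb P(G)\ge1-\delta/3$, on which they hold with deterministic constants and $(f,h)$ has a deterministic Lipschitz constant. On $G$, all points within $c\lambda$ of the point $y$ in property 1 are feasible and improve on $f(x)$ by at least $\lambda$.

Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the first $t$ observations. The joint acquisition value at $z$ equals

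$$
\mathbb E_t\big[(f_t^+-f(z))_+\mathbf 1\{\|h(z)\|\le\lambda\}\big].
$$

Average this over the ball of radius $(K_1+c)\lambda$ about $x_t^+$. Whenever $|x_t^+-x^\circ|\le\rho$, Fubini's theorem gives $A_t\ge c\lambda\,\mathbb P_t(G)$.

Let $\theta$ be the first time at which $\mathbb P_t(G)<\delta/3$. Then

$$
\mathbb P(G\cap\{\theta<\infty\})=\mathbb E\big[\mathbb P_\theta(G)\mathbf 1\{\theta<\infty\}\big]\le\delta/3 .
$$

Also, $EI_t\le2\,\mathbb E_t\max_C|f|$, and the right side is a nonnegative martingale. By the maximal inequality, it stays below a deterministic constant for all $t$ with probability at least $1-\delta/3$.

With probability at least $1-\delta$, the event $G$ occurs and (14) holds whenever $|x_t^+-x^\circ|\le\rho$. The induction in the previous proof then applies. ∎

## D Proofs for the test problem

Let $Z$ be a centered Gaussian field with covariance $k$, and put $\omega=\sqrt{2\nu}/l$. On the axis, its spectral density is proportional to $(\omega^2+\xi^2)^{-p}$. This gives the usual Markov representation [Hartikainen and Särkkä, 2010]

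$$
U(u):=e^{\omega u}Z(u,0)=c_p\int_{-\infty}^u\frac{(u-z)^{p-1}}{(p-1)!}e^{\omega z}\,d\mathsf W(z),
$$

where $\mathsf W$ is a two-sided Brownian motion. The state $X=(U,U',\dots,U^{(p-1)})$ solves

$$
dX=\mathsf SX\,du+c_pe^{\omega u}\mathbf e_p\,d\mathsf W,
$$

where $\mathsf S$ has ones on its superdiagonal and zeros elsewhere, and $\mathbf e_p$ is the last coordinate vector.

**Lemma D.1.** *Let $u_1<\dots<u_n$ with $n\ge p$, and let $\rho$ be the largest of the last $p-1$ gaps. Let $\bar\sigma(y)$ be the standard deviation at $(u_n+y,0)$ given the samples $(u_i,0)$. There are $y_0,K>0$ and $c_1\in(0,\frac12)$, depending only on $k$, such that for $0<y\le y_0$:*

*(i) $y^\nu/K\le\bar\sigma(y)\le Ky(\rho+y)^{\nu-1}$.*

*(ii) $\bar\sigma(2y)\le2^\nu\bar\sigma(y)$.*

*(iii) If $y\ge\rho/2$, then $\bar\sigma(y/2)\le\frac{1-c_1}2\,\bar\sigma(y)$.*

*Proof.* A matrix is totally nonnegative if all its minors are nonnegative [Karlin, 1968]. Three operations preserve this property.

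- The map $\Sigma\mapsto(I+\zeta\mathsf S)\Sigma(I+\zeta\mathsf S)^T$, with $\zeta\ge0$, preserves it by the Cauchy–Binet formula.
- Increasing $\Sigma_{pp}$ preserves it, because each affected minor increases by a nonnegative multiple of a smaller minor.
- Conditioning on the first coordinate preserves it. The first row and column become zero, and each other minor becomes the minor of $\Sigma$ bordered by its first row and column, divided by $\Sigma_{11}$.

Between observations, the covariance of $X$ evolves by a limit of the first two operations, namely the Euler scheme. The unconditioned covariance is obtained by starting from zero at a time tending to $-\infty$. Hence the conditional covariance of $X(u_n)$ is totally nonnegative. In particular its entries are nonnegative, and its first row and column vanish.

Expand $U(u_n+y)$ as its Taylor polynomial of degree $p-1$ plus an independent remainder. We obtain

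$$
V(y):=e^{2\omega y}\bar\sigma^2(y)=y^2Q(y)+J(y),\qquad J(y)=c\,y^{2\nu}\int_0^1(1-z)^{2p-2}e^{2\omega yz}dz,
$$

where $Q$ has nonnegative coefficients and degree at most $2p-4$. This gives the lower bound in (i). It also gives $V(2y)\le2^{2\nu}e^{2\omega y}V(y)$, which is (ii).

For the upper bound in (i), let $g$ have unit norm and vanish at the last $p$ samples. Its restriction to the axis is bounded in $H^p(\mathbb R)$, so its $(p-1)$th derivative is $\frac12$-Hölder. By Rolle's theorem, each derivative of order less than $p$ has a zero in $[u_{n-p+1},u_n]$. Repeated integration gives $|g'|\le K(\rho+y)^{\nu-1}$ on $[u_{n-p+1},u_n+y]$. Now integrate from $u_n$ and use (4).

If $y\ge\rho/2$, then (i) gives $V(y)\le KJ(y)$. Since $Q$ is nondecreasing and $4J(y/2)\le J(y)/2$,

$$
4V(y/2)\le V(y)-J(y)/2\le(1-c)V(y).
$$

This proves (iii) for small $y_0$. ∎

**Lemma D.2.** *Let $Y$ be a finite set off the axis, and let $\theta>0$. For sufficiently small $\ell$, every finite $D\subset[0,\ell]\times\{0\}$ with at least $p$ points and every $x\in[0,\ell]\times\{0\}$ satisfy*

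$$
\sigma(x\mid D\cup Y)\ge(1-\theta)\,\sigma(x\mid D).
$$

*Proof.* Assume $x\notin D$. Let $\xi$ be the residual of $Z(x)$ given $D$, normalized to unit variance. The function $g(z)=\mathbb E[\xi Z(z)]$ has unit RKHS norm, vanishes on $D$, and satisfies $g(x)=\sigma(x\mid D)$.

Decompose $\xi=\xi_0+\xi_1$ orthogonally, with $\xi_0$ in the span of $X(0)$ and $\xi_1$ in the closed span $\mathcal W_\ell$ of the increments of $\mathsf W$ on $[0,\ell]$. By the Rolle argument above, $\partial_u^ig(0,0)=O(\sqrt\ell)$ for $0\le i<p$. These numbers are the covariances of $\xi_0$ with a fixed basis of the span of $X(0)$. Hence $\xi_0$ has standard deviation $O(\sqrt\ell)$.

The spaces $\mathcal W_\ell$ decrease to $\{0\}$, so the projection of each $Z(z)$ onto $\mathcal W_\ell$ tends to zero. It follows that $\max_Y|g|\to0$ as $\ell\to0$, uniformly in $D$ and $x$.

Subtract from $g$ multiples of fixed disjoint bumps around the points of $Y$, supported off the axis. This gives a function of norm $1+o(1)$ that vanishes on $D\cup Y$ and has the same value at $x$. The claim follows from (4). ∎

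*Proof of Theorem 4.1.* We fix the constants in the following order.

- Put $c_0=2^{-\nu-2}$, and choose $\theta\le1/20$ with $(1-\theta)^3>(1-c_1)(1+\theta)^2$.
- Take $Y$ fine enough that Lemma A.1(ii) holds with $\eta\le\min\{\theta/(2B),c_0/8\}$. Step 4 imposes one more bound on $\eta$, depending only on $\nu$.
- Choose $\ell\le\min\{y_0,\theta/4\}$ as in Lemma D.2.
- Take $\delta$ small given $Y$ and $\ell$, and then $\lambda$ small given $\delta$. In particular, all points of $Y$ are infeasible.

Assume inductively that the samples outside $Y$ lie in $[0,\ell/2]\times\{0\}$, in increasing order, with gaps at most $\delta$. The last of them, $(u_t,0)$, is the incumbent. Let $\rho$ and $\bar\sigma$ refer to these samples, as in Lemma D.1.

By symmetry, $\mu_t^h$ is odd in $v$, while $\mu_t^f$ and $\sigma_t$ are even. By Lemma A.1(ii), $\partial_v\mu_t^h\ge1/2$ and $\partial_v^2\mu_t^f>0$. Also $\mu^f_t(\cdot,0)$ is decreasing on $[-1,\ell]$, and

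$$
(1-\theta)y\le f_t^+-\mu_t^f(u_t+y,0)\le(1+\theta)y\qquad(0\le y\le\ell-u_t). \tag{15}
$$

Let $x=(u_t+y,v)$ be a maximizer, with $v\ge0$ without loss of generality. Write $s=\sigma_t(x)$, $E=EI_t(x)$, $\Delta=f_t^+-\mu_t^f(x)$ and $w=\mu_t^h(x)\ge v/2$. Let $x'=(u_t+y,0)$ and $s'=\sigma_t(x')\le s+2\eta w$.

*Step 1: the maximizer has small variance.* At $(u_t+\lambda/\delta,0)$, Lemma D.1(i) bounds the standard deviation by $K\lambda\delta^{\nu-2}\le\lambda$. Since $\Pi(0,\lambda)>0.68$, (15) gives $A_t\ge\lambda/(2\delta)$. On the other hand, $A_t\le E\lambda/s$. Hence $s\le2\delta E$, and (5) gives

$$
0<E\le(1+\theta)\Delta\le(1+\theta)\big(f_t^+-\mu_t^f(x')\big). \tag{16}
$$

In particular, $y>0$.

*Step 2: the maximizer is near the incumbent.* The function $\Pi(0,s)$ decreases in $s$, while $s\,\Pi(0,s)$ increases. Comparing $x$ with $x'$ and using (16) therefore gives

$$
\Pi(w,s)\ge\tfrac12\Pi(0,s')\ge\frac{\Pi(0,s)}{2(1+w/s)} .
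$$

If $w\ge4\lambda$, the definition of $\Pi$ gives $\Pi(w,s)\le e^{-w^2/(4s^2)}\Pi(0,s)$, which forces $w\le4s$. Thus $w\le4\max\{\lambda,s\}$ in all cases, and so $s'\le K\delta$.

By Lemma A.1(i), $x'$ is within $K\delta^{1/\nu}$ of a sample. For small $\delta$, this sample is not in $Y$. Hence $y\le K\delta^{1/\nu}\le\ell/4$. Now (15) and (16) give $E\le(1+\theta)^2y$.

*Step 3: $s\ge c_0\lambda$.* Otherwise $s'\le(c_0+8\eta)\lambda\le2c_0\lambda$. Lemmas D.1(ii) and D.2 then give

$$
\sigma_t(u_t+2y,0)\le2^\nu\bar\sigma(y)\le2^{\nu+1}s'\le\lambda .
$$

The acquisition value at $(u_t+2y,0)$ is then at least $1.36(1-\theta)y>(1+\theta)^2y\ge A_t$, a contradiction.

*Step 4: $v=0$.* Put $\alpha=\lambda/s$ and $\beta=w/s$. Steps 2 and 3 give $\alpha+\beta\le5/c_0$. We have $\Pi\le\alpha$ and

$$
-s\,\partial_w\Pi=\phi(\alpha+\beta)\big(e^{2\alpha\beta}-1\big)\ge2\alpha\beta\,\phi(5/c_0).
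$$

Hence $\partial_w\log\Pi\le-cw/s^2$. Differentiating under the integral gives $|\partial_s\log\Pi|\le K/s$. Here $c$ and $K$ depend only on $\nu$.

The function $\sigma_t^2$ is even in $v$, and $|\partial_v^2\sigma_t^2|\le4\eta^2$ by Lemma A.1(ii). So $|\partial_v\sigma_t(x)|\le2\eta^2v/s$. Since $\partial_v\mu_t^f(x)\ge0$ and $E\ge s$, we also have $\partial_v\log EI_t(x)\le|\partial_v\sigma_t(x)|/s$.

The $v$-derivative of the logarithm of the acquisition function at $x$ is therefore at most

$$
\big(-c/4+2(K+1)\eta^2\big)\,v/s^2.
$$

For small $\eta$ and $v>0$, this is negative, which contradicts maximality. Thus $v=0$.

*Step 5: $y\le\max\{\rho/2,\Gamma\lambda^{1/\nu}\}$ for a constant $\Gamma$.* Suppose not. Lemmas D.1(iii) and D.2 give

$$
\sigma_t(u_t+y/2,0)\le\tilde s:=\frac{1-c_1}{2(1-\theta)}\,s .
$$

Lemmas D.1(i) and D.2 also give $\tilde s\ge c\,\Gamma^\nu\lambda$. For large $\Gamma$, it follows that

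$$
\Pi(0,\tilde s)\ge\frac{2\lambda}{\tilde s}\,\phi(\lambda/\tilde s)\ge(1-\theta)\frac s{\tilde s}\,\Pi(0,s).
$$

By (15), the acquisition value at $(u_t+y/2,0)$ is at least

$$
\frac{(1-\theta)^3}{1-c_1}\,y\,\Pi(0,s)>(1+\theta)^2y\,\Pi(0,s)\ge A_t,
$$

a contradiction.

*Conclusion.* The new sample lies on the axis, ahead of the incumbent, and its gap is at most $\delta$. By Step 5 and induction, the $n$th new gap is at most

$$
\max\{\delta\,2^{-\lceil n/(p-1)\rceil},\ \Gamma\lambda^{1/\nu}\}.
$$

Hence $u_{T_0+n}\le2p\delta+n\Gamma\lambda^{1/\nu}$. With $2p\delta\le\ell/4$, the induction continues for all $n\le\ell\lambda^{-1/\nu}/(4\Gamma)$. Since $f^*_\lambda=0$, the regret during this time is at least $(1/2-\ell/2)^2\ge1/5$. ∎
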